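# Linear Stabilization of Continuous Families of Nonconvex Optimization Problems in Spaces with the Radon–Nikodým Property

Claude

*Autonomous unpublished manuscript*

Families of lower semicontinuous, possibly nonconvex, minimization problems are considered in a Banach space with the Radon–Nikodým property. The parameter ranges over a metrizable space $T$. The optimal value, viewed as a function of a linear perturbation from a fixed ball, is assumed to be bounded and to vary continuously with the parameter in the uniform norm. If $T$ has Haver's property C, and in particular if $T$ is finite dimensional, then an arbitrarily small linear perturbation, depending continuously on the parameter, makes *every* problem of the family solvable and makes approximate solutions cluster in norm at exact ones. Property C is also necessary, even for bare existence of solutions in Hilbert spaces. When $\dim T\le n$, all solution sets can be given affine dimension at most $n$. The main step shows that, for a single problem, the perturbations admitting a minimizing sequence without cluster points form a countable union of Z-sets.

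## 1. INTRODUCTION

Let $X\ne\{0\}$ be a real Banach space with dual $V$, and let $T$ be a metrizable space. We study the problems

$$P_t(v):\quad\text{minimize } f_t(x)-\langle x,v\rangle \text{ over } x\in X,\tag{1.1}$$

where $f_t:X\to(-\infty,+\infty]$ for $t\in T$. No convexity is assumed. Following McLinden [12], we write

$$\omega_t(v)=\inf_x\{f_t(x)-\langle x,v\rangle\},\tag{1.2}$$

$$\Omega_t(v,\varepsilon)=\{x\in X\mid f_t(x)-\langle x,v\rangle\le\omega_t(v)+\varepsilon\}.\tag{1.3}$$

Fix an open ball $U\subset V$. We call $(f_t)$ a *continuous family* if $(t,x)\mapsto f_t(x)$ is lower semicontinuous, each $\omega_t$ is bounded on $U$, and

$$\sup_{v\in U}|\omega_s(v)-\omega_t(v)|\to0\quad\text{as } s\to t.\tag{1.4}$$

This holds, for instance, if the $f_t$ are proper, lower semicontinuous and bounded below, their domains lie in one bounded set, and their epigraphs vary continuously in Hausdorff distance.

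A continuous map $v:T\to U$ will be called *stabilizing* if, whenever

$$t_\alpha\to t,\qquad v_\alpha\to v(t),\qquad 0\le\varepsilon_\alpha\to0,\qquad x_\alpha\in\Omega_{t_\alpha}(v_\alpha,\varepsilon_\alpha),\tag{1.5}$$

the sequence $(x_\alpha)$ has a norm cluster point and all its cluster points solve $P_t(v(t))$. Every problem $P_t(v(t))$ then has a nonempty compact set of solutions.

McLinden obtained strong convergence of approximate solutions along one convergent sequence of problems under a condition he called property $\pi$ [12, Theorem 10]. He suggested that this condition is generic in reflexive spaces. For convergence in the sense of Mosco [13] that is false, as Section 5 shows. The underlying question remains: how far can small linear perturbations force solutions to exist and converge? Under (1.4) we answer it for all convergent sequences in a family at once. Arbitrarily small stabilizing perturbations exist for all continuous families over $T$, in all spaces with the Radon–Nikodým property (RNP), precisely when $T$ has property C.

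For a one-point space $T$, existence is given by the variational principle of Asplund [3], Bourgain [4] and Stegall [16]. Variational principles with parameters were proved by Georgiev [8], Veselý [20], and Deville and Procházka [6]. These require convexity and use nonlinear perturbations. Without convexity, Topalova and Zlateva treated a convergent sequence [17], as a first step toward compact parameter sets. They later obtained well-posedness on a dense $G_\delta$ set of parameters [18]. The results below cover every parameter. Uniqueness must then give way to compactness of the solution sets, and Theorem 3 determines how much uniqueness can be kept.

Section 2 collects the topological tools. Section 3 contains the main analytic result, Theorem 1, which concerns a single problem. Section 4 proves the characterization, Theorem 2. Section 5 examines the other hypotheses, and Section 6 treats finite-dimensional $T$.

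## 2. PRELIMINARIES

The closed unit ball of the space at hand is denoted by $B$, and $I=[0,1]$. Unless stated otherwise, topological terms refer to the norm. We use the RNP in the following form: every nonempty bounded subset of $X$ has nonempty open slices of arbitrarily small diameter [14].

Consider one proper lower semicontinuous function $f$, and omit the index $t$. Here $U$ may be any nonempty open set on which $\omega$ is finite. The convex function $g=-\omega=f^*$ is continuous on $U$, and its subdifferential $\partial g(v)$ is taken in $X^{**}$. From the definitions,

$$g(u)\ge g(v)+\langle x,u-v\rangle-\varepsilon,\qquad\forall x\in\Omega(v,\varepsilon),\ \forall u\in V.\tag{2.1}$$

Hence the sets $\Omega(v,1)$ are locally uniformly bounded on $U$. It follows that, for $v\in U$ and $0<\varepsilon\le1$,

$$\Omega(v',\varepsilon/2)\subset\Omega(v,\varepsilon)\quad\text{for all } v' \text{ near } v.\tag{2.2}$$

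For bounded $S\subset X$, let $\kappa_n(S)$ be the infimum of those $\theta$ for which $S\subset L+\theta B$ with $L$ an affine subspace of dimension at most $n$. Then $\kappa_\infty=\inf_n\kappa_n$ is the Hausdorff measure of noncompactness. For $0\le n\le\infty$ and $\theta>0$, put

$$\chi_n(v)=\inf_{0<\varepsilon\le1}\kappa_n(\Omega(v,\varepsilon)),\qquad N_{n,\theta}=\{v\in U\mid\chi_n(v)\ge\theta\}.\tag{2.3}$$

By (2.2), $N_{n,\theta}$ is closed in $U$. One has $\chi_\infty(v)=0$ exactly when every minimizing sequence for $P(v)$ has a convergent subsequence.

A relatively closed set $A\subset U$ is a *$Z_n$-set* if the maps whose range misses $A$ are dense in $C(I^n,U)$. It is a *Z-set* if this holds for every $n$. A $Z_n$-set is a $Z_k$-set for $k\le n$. The maps missing $A$ form an open set, so Baire's theorem shows that a relatively closed subset of a countable union of $Z_n$-sets is a $Z_n$-set.

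**LEMMA 1.** *Let $A$ be closed in $U$. Assume that for every nonempty relatively closed $F\subset A$ there is a closed ball $Q\subset U$, centered at a point of $F$, such that $F\cap Q$ is a $Z_n$-set. Then $A$ is a $Z_n$-set.*

*Proof.* Let $W$ consist of the centers of the closed balls $Q\subset U$ for which $A\cap Q$ is a $Z_n$-set. Then $W$ is open and contains $U\setminus A$.

Any $A'\subset A\cap W$ which is closed in $U$ is a $Z_n$-set. Indeed, the range of a given $\varphi\in C(I^n,U)$ is covered by the interiors of finitely many balls $Q_i$ such that each $A'\cap Q_i$ is a $Z_n$-set. A sufficiently close approximation to $\varphi$ which misses these sets also misses $A'$.

Suppose that $F=U\setminus W$ is nonempty, and take $Q$ as in the hypothesis. Then $A\cap Q$ is covered by $F\cap Q$ and the $Z_n$-sets $\{a\in A\mid\operatorname{dist}(a,F)\ge1/k\}$, $k=1,2,\dots$. So the center of $Q$ belongs to $W$, a contradiction. Thus $W=U$, and we may take $A'=A$. ∎

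The space $T$ has *property C*, or is a *C-space*, if for each sequence $(\mathcal U_k)$ of open covers there are families $\mathcal V_k$ of pairwise disjoint open sets such that $\mathcal V_k$ refines $\mathcal U_k$ and $\bigcup_k\mathcal V_k$ covers $T$. The notion is due to Haver and, in this form, to Addis and Gresham [1]. Every metrizable space which is a countable union of finite-dimensional subspaces is a C-space, while the Hilbert cube is not [1, 7]. Dimension of $T$ always means covering dimension.

The next lemma is a standard device of dimension theory.

**LEMMA 2.** *Let $(u_i)$ be an equicontinuous family of nonnegative functions on $T$, at most $m$ of which are positive at any one point. Then $\bigcup_i\{u_i>0\}$ is covered by $m$ families of pairwise disjoint open sets, each set being contained in some $\{u_i>0\}$.*

*Proof.* For a finite nonempty set $J$ of indices, let $O_J$ be the open set where $\min_{i\in J}u_i>\sup_{i\notin J}u_i$, an empty supremum being zero. Sets $O_J$ with distinct $J$ of equal cardinality are disjoint. A point $t$ of the union lies in $O_J$ for $J=\{i\mid u_i(t)>0\}$. ∎

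The following selection theorem is Uspenskij's [19]. We include the argument so as to cover the finite-dimensional case at the same time.

**LEMMA 3.** *Let $0\le n\le\infty$. Assume that $\dim T\le n$ if $n$ is finite, and that $T$ is a C-space if $n=\infty$. Let $G\subset T\times V$ be open, with nonempty sections $G(t)$. Assume that, for every $t$ and every finite $k\le n$, each continuous map from the boundary of a $k$-simplex into $G(t)$ extends to a continuous map of the simplex into $G(t)$. Then $G$ contains the graph of a continuous map $T\to V$.*

*Proof.* For finite $k\le n$ we construct locally finite open covers $\mathcal U_k$ of $T$. Their members are the vertices of a complex $\mathcal K$, whose simplices are the tuples $\sigma=(W_0,\dots,W_l)$ with nonempty intersection, where $W_i\in\mathcal U_{k_i}$ and $k_0<\dots<k_l$. We also construct $u:\mathcal K\to V$, continuous on each simplex, such that

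$$\overline{W_l}\times u(\sigma)\subset G.\tag{2.4}$$

Suppose this has been done for the indices below $k$. For $t\in T$, let $\mathcal K_t$ be the finite subcomplex spanned by the vertices already constructed whose closures contain $t$. Its dimension is less than $k$, and $u(\mathcal K_t)\subset G(t)$. Hence $u$ extends to a map of the cone over $\mathcal K_t$ into $G(t)$, with compact range $R_t$.

Choose an open neighborhood $O_t$ of $t$ which meets no earlier vertex outside $\mathcal K_t$ and satisfies $\overline{O_t}\times R_t\subset G$. Let $\mathcal U_k$ be a locally finite open cover refining $\{O_t\}$. For $W\in\mathcal U_k$, pick $t$ with $W\subset O_t$, and use the cone over $\mathcal K_t$ to define $u$ on the simplices with last vertex $W$. This preserves (2.4).

There are disjoint open families $\mathcal V_k$ refining $\mathcal U_k$ which together cover $T$. For $n=\infty$ this is property C. For finite $n$, apply Lemma 2 to a locally finite partition of unity which is subordinate to a common refinement of the $\mathcal U_k$ and has at most $n+1$ terms positive at each point.

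Assign each member of $\mathcal V_k$ to a member of $\mathcal U_k$ containing it. We then obtain a locally finite partition of unity $(\lambda_W)$ such that $\lambda_W=0$ off $W$ and, for each $k$, at most one $\lambda_W$ with $W\in\mathcal U_k$ is positive at any point. The numbers $\lambda_W(t)$ are the barycentric coordinates of a point $\lambda(t)\in\mathcal K$. By (2.4), $u\circ\lambda$ is the required map. ∎

The extension property in Lemma 3 is possessed by $O\setminus A$ whenever $O\subset U$ is an open ball and $A$ is a $Z_k$-set. One extends the given map into $O$, moves the extension slightly off $A$, and joins the new boundary values to the old ones by short segments.

## 3. THE EXCEPTIONAL PERTURBATIONS FOR A SINGLE PROBLEM $P(v)$

**THEOREM 1.** *Assume that $X$ has the RNP, that $f$ is proper and lower semicontinuous, and that $\omega$ is finite on the open set $U\subset V$. Then $N_{\infty,\theta}$ is a Z-set for every $\theta>0$.*

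Stegall's principle implies that these sets are nowhere dense, which is the $Z_0$ property. Theorem 1 says that they can be avoided by curves, by surfaces, and by cells of every finite dimension. The same cannot be said of the perturbations giving multiple solutions, which may form a hyperplane.

Fix $\theta>0$. For $v\in N_{\infty,\theta}$, let $M(v)$ consist of those $z\in X^{**}$ such that

$$\kappa_\infty(\Omega(v,\varepsilon)\cap W)\ge\theta\tag{3.1}$$

for every $\varepsilon\in(0,1]$ and every weak\* neighborhood $W$ of $z$.

The set $M(v)$ is nonempty. Otherwise a weak\* compact ball containing $\Omega(v,1)$ would be covered by finitely many $W$ violating (3.1), and this would give $\chi_\infty(v)<\theta$. By (2.1), $M(v)\subset\partial g(v)$, so $M$ is locally bounded. By (2.2), its graph is closed for the product of the norm and weak\* topologies.

The proof of Theorem 1 reduces locally to two situations. In the first, the values of $M$ meet one small ball. In the second, they meet one weak\* compact convex set disjoint from $X$. The next two propositions handle these situations, and neither uses the RNP. The first develops an idea from the porosity argument of Preiss and Zajíček [15].

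**PROPOSITION 1.** *Let $n$ be finite, $c\in X$, and $\eta=\theta/(30(n+1))$. Let $A\subset N_{\infty,\theta}$ be relatively closed, and assume that $M(a)$ contains a point within $\eta$ of $c$ for every $a\in A$. Then $A$ is a $Z_n$-set.*

*Proof.* Let $\varphi\in C(I^n,U)$, and let $r>0$ be so small that $\varphi(I^n)+rB\subset U$ and $\eta r\le1$. Take a partition of unity $\lambda_1,\dots,\lambda_m$ on $I^n$ with at most $n+1$ terms positive at any point, and with each $\varphi(\operatorname{supp}\lambda_i)$ of diameter at most $r$.

Call $i$ *active* if $\varphi(\operatorname{supp}\lambda_i)$ is at distance less than $2r$ from $A$. For active $i$, choose $a_i\in A$ and $z_i\in M(a_i)$ such that

$$\|\varphi(t)-a_i\|\le3r\ \text{ on }\operatorname{supp}\lambda_i,\qquad\|z_i-c\|\le\eta.$$

We choose vectors $y_i$ in the unit ball of $V$, in increasing order of $i$. If $i$ is not active, put $y_i=0$. Let $i$ be active. Since $\varphi(I^n)$ is compact and $\Omega(a_i,\eta r)$ is bounded, there is a weak\* neighborhood $W$ of $z_i$ such that all $x\in\Omega(a_i,\eta r)\cap W$ satisfy

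$$|\langle x-z_i,y_j\rangle|\le\eta\quad(j<i),\qquad|\langle x-z_i,\varphi(t)-a_i\rangle|\le\eta r\quad(t\in I^n).$$

Let $E_i$ be the span of the vectors $x_j-c$ chosen for earlier active $j$. By (3.1), some $x_i\in\Omega(a_i,\eta r)\cap W$ has $\operatorname{dist}(x_i-c,E_i)>\theta/2$. Choose $y_i$ of norm one, vanishing on $E_i$, with $\langle x_i-c,y_i\rangle>\theta/2$.

For every active $i$ we now have

$$|\langle x_i-c,y_j\rangle|\le2\eta\quad(j\ne i),\qquad\langle x_i-c,\varphi(t)-a_i\rangle\ge-4\eta r\quad(t\in\operatorname{supp}\lambda_i).\tag{3.2}$$

Put $\psi=\varphi+r\sum_j\lambda_jy_j$, so that $\|\psi-\varphi\|\le r$. Suppose that $u=\psi(t)\in A$ for some $t$. Pick $i$ with $\lambda_i(t)\ge1/(n+1)$. This index is active, and $\|u-a_i\|\le4r$. By (3.2),

$$\langle x_i-c,u-a_i\rangle\ge\frac{r\theta}{2(n+1)}-6\eta r=9\eta r.$$

On the other hand, take $z\in M(u)$ with $\|z-c\|\le\eta$. From (2.1) and $z\in\partial g(u)$,

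$$\langle x_i,u-a_i\rangle-\eta r\le g(u)-g(a_i)\le\langle z,u-a_i\rangle.$$

This gives $\langle x_i-c,u-a_i\rangle\le5\eta r$, a contradiction. Hence $\psi$ misses $A$. ∎

**PROPOSITION 2.** *Let $K\subset X^{**}$ be weak\* compact, convex and disjoint from $X$. Let $A$ be closed in $U$, and assume that $\partial g(a)\cap K\ne\emptyset$ for every $a\in A$. Then $A$ is a Z-set.*

*Proof.* We may assume $A\ne\emptyset$. Let $\varphi\in C(I^n,U)$, and let $r>0$ satisfy $\varphi(I^n)+2rB\subset U$. Write $h$ for the closed convex regularization of $f$ on $X$, so that $h^*=g$. We first apply the parametric Borwein–Preiss iteration (cf. [8, 20]) to $h$. Put

$$F_0(t,x)=h(x)-\langle x,\varphi(t)\rangle,\qquad F_k(t,x)=F_{k-1}(t,x)+r2^{-k}\|x-x_k(t)\|,$$

and $m_k(t)=\inf_xF_k(t,x)$. Here $x_k:I^n\to X$ is a continuous map satisfying

$$F_{k-1}(t,x_k(t))\le m_{k-1}(t)+4^{-k}.\tag{3.3}$$

To see that such maps exist, note that $g$ is bounded on a uniform neighborhood of $\varphi(I^n)$. So $F_{k-1}(t,\cdot)$ is coercive uniformly in $t$, and $m_{k-1}$ is continuous. Therefore (3.3) has locally constant solutions. By convexity, a partition of unity combines them into a global one.

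Now

$$m_{k-1}+r2^{-k}\|x_{k+1}-x_k\|\le F_k(t,x_{k+1})\le m_k+4^{-k-1},\qquad m_{k-1}\le m_k\le m_{k-1}+4^{-k}.$$

Thus $x_k$ and $m_k$ converge uniformly to continuous limits $x(\cdot)$ and $m(\cdot)$. Let $F_\infty=\lim F_k$. Then $F_\infty(t,\cdot)\ge m(t)$, while lower semicontinuity gives, for every $k$,

$$F_k(t,x(t))\le\liminf_jF_j(t,x_{j+1}(t))=m(t).$$

So $x(t)$ minimizes $F_\infty(t,\cdot)$, with value $m(t)$. In particular, $t\mapsto h(x(t))$ is continuous. Since $F_\infty-F_0$ is convex and $r$-Lipschitz in $x$, the subdifferential sum rule provides $w_t\in V$ with

$$\|w_t-\varphi(t)\|\le r,\qquad g(w_t)=\langle x(t),w_t\rangle-h(x(t)).\tag{3.4}$$

Next define the convex function

$$p(v)=\sup\{g(a)+\langle z,v-a\rangle\mid a\in A,\ z\in\partial g(a)\cap K\}.$$

Then $p\le g$, with equality on $A$. Since $x(t)\notin K$, there is $y\in V$ with $\|y\|<r$ and $\max_{z\in K}\langle z,y\rangle<\langle x(t),y\rangle$. By (3.4),

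$$p(w_t+y)\le g(w_t)+\max_{z\in K}\langle z,y\rangle<\langle x(t),w_t+y\rangle-h(x(t)).$$

Hence the convex set

$$D(t)=\{v\mid\|v-\varphi(t)\|<2r,\ \ p(v)<\langle x(t),v\rangle-h(x(t))\}$$

is nonempty for every $t$. A fixed $v$ belongs to $D(t)$ for an open set of $t$, so a partition of unity yields a continuous selection $\psi$ of $D$. It satisfies $p(\psi(t))<g(\psi(t))$, and therefore misses $A$. ∎

The way the RNP produces the sets $K$ below is modeled on work of Ghoussoub and Maurey [9].

*Proof of Theorem 1.* Fix a finite $n$, and let $\eta$ be as in Proposition 1. We verify the hypothesis of Lemma 1. Let $F\subset N_{\infty,\theta}$ be nonempty and relatively closed. Choose a nonempty relatively open $F_0\subset F$ on which $M$ is bounded, say by $R$.

By Zorn's lemma and weak\* compactness, $M|F_0$ contains a minimal multifunction $M_0$ with nonempty values and closed graph. It has the following familiar property [14]: if a weak\* open set $W$ meets $M_0(F_0)$, then $M_0(F_1)\subset W$ for some nonempty relatively open $F_1\subset F_0$. Indeed, minimality forces $M_0(v)\setminus W=\emptyset$ for some $v$, and upper semicontinuity does the rest.

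Define closed convex sets $C_\xi\subset X$ by transfinite induction. Start with $C_0=RB$. Obtain $C_{\xi+1}$ by removing from $C_\xi$ a nonempty open slice $S_\xi$ of diameter at most $\eta$, and take intersections at limit ordinals. By the RNP, the process ends with the empty set.

Let bars denote weak\* closures in $X^{**}$, and let $\xi$ be the least ordinal with $M_0(F_0)\not\subset\overline{C_\xi}$. By Goldstine's theorem, $\xi>0$. Choose a weak\* closed half-space $H$ which misses $\overline{C_\xi}$ and whose weak\* interior meets $M_0(F_0)$. There is then a closed ball $Q\subset U$, centered in $F$, such that $F\cap Q\subset F_0$ and

$$M_0(F\cap Q)\subset K:=H\cap\bigcap_{\zeta<\xi}\overline{C_\zeta}.$$

*Case I: $\xi=\zeta+1$.* Since $\overline{C_\zeta}=\overline{S_\zeta}\cup\overline{C_\xi}$, we have $K\subset\overline{S_\zeta}$. Every point of $K$ is thus within $\eta$ of any fixed $c\in S_\zeta$, and Proposition 1 applies to $F\cap Q$.

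*Case II: $\xi$ is a limit ordinal.* Each $C_\zeta$ is weakly closed in $X$, so $K\cap X=H\cap C_\xi=\emptyset$. Proposition 2 applies to $F\cap Q$.

In both cases $F\cap Q$ is a $Z_n$-set, as required. ∎

**COROLLARY.** *Under the hypotheses of Theorem 1, assume also that $V$ is separable and infinite dimensional. Then $\{v\in U\mid\chi_\infty(v)=0\}$ is homeomorphic to $U$. In particular, let $S$ be any nonempty closed subset of $\ell^2$. The points $v$ for which every sequence in $S$ minimizing the distance to $v$ has a convergent subsequence form a set homeomorphic to $\ell^2$.*

*Proof.* By Anderson's theorem [2], removing a countable union of Z-sets from an open subset of a separable infinite-dimensional Banach space does not change its topological type. For the second assertion, take $U=V$ and let $f=\frac12\|\cdot\|^2$ on $S$, $f=+\infty$ elsewhere. ∎

For earlier work on the topology of such sets, see Konyagin [11] on best approximation, and De Bernardi and Veselý [5] on support functionals of convex sets.

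## 4. A NECESSARY AND SUFFICIENT CONDITION FOR STABILIZATION

We return to families, so $U$ is again an open ball.

**THEOREM 2.** *For a metrizable space $T$ the following are equivalent.*

(a) *$T$ is a C-space.*

(b) *For every continuous family over $T$ on a Banach space with the RNP, and all continuous $v_0:T\to U$ and $\rho:T\to(0,\infty)$, there is a stabilizing map $v$ with $\|v(t)-v_0(t)\|\le\rho(t)$ for all $t$.*

(c) *For every continuous family over $T$ on a Hilbert space, with $U$ the open unit ball, there is a continuous $v:T\to U$ such that each $P_t(v(t))$ has a solution.*

*If $T$ is separable, it suffices in* (c) *to consider the space $\ell^2$.*

Thus families with finitely many real parameters can always be stabilized, with no smoothness or modulus of continuity required. With infinitely many parameters, even compactness of $T$ does not suffice. There is a continuous family on $\ell^2$, indexed by the Hilbert cube, in which every continuous perturbation from the open unit ball leaves some problem without a solution. Property C is known to govern abstract selection problems [10, 19]. Theorem 2 shows that the existence of minimizers is governed by the same property.

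For the proof we use a local version of the closed convex regularization. With $g_t=-\omega_t$, let

$$\bar f_t(x)=\sup_{u\in U}\{\langle x,u\rangle-g_t(u)\}.$$

This is a finite continuous convex minorant of $f_t$, and it has the same optimal values on $U$. For $v\in U$ its approximate solution sets are

$$\bar\Omega_t(v,\varepsilon)=\{x\mid\langle x,u-v\rangle\le g_t(u)-g_t(v)+\varepsilon,\ \forall u\in U\}\supset\Omega_t(v,\varepsilon).\tag{4.1}$$

By (1.4) and (4.1), the sets $\bar\Omega_t(v,1)$ are locally uniformly bounded on $T\times U$. Consequently, for $0<\varepsilon\le1$,

$$\bar\Omega_s(v',\varepsilon/2)\subset\bar\Omega_t(v,\varepsilon)\quad\text{for all }(s,v')\text{ near }(t,v).\tag{4.2}$$

Let $\bar\chi_n(t,v)$ be the quantity (2.3) for $\bar f_t$. By (4.2), it is upper semicontinuous on $T\times U$.

**LEMMA 4.** *Let $T$ and $n$ be as in Lemma 3, and let $(f_t)$ be a continuous family. Assume that $\{v\in U\mid\bar\chi_n(t,v)\ge\theta\}$ is a $Z_k$-set for all $t$, all $\theta>0$ and all finite $k\le n$. Then, for $v_0$ and $\rho$ as in* (b), *there is a stabilizing map $v$ such that $\|v(t)-v_0(t)\|\le\rho(t)$ and $\bar\chi_n(t,v(t))=0$ for all $t$.*

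*Proof.* Put $\rho_0(t)=\min\{\rho(t),\frac12\operatorname{dist}(v_0(t),V\setminus U)\}$. Given continuous $v_{j-1}$ and $\rho_{j-1}>0$, consider the open set

$$G_j=\{(t,u)\in T\times U\mid\|u-v_{j-1}(t)\|<\rho_{j-1}(t),\ \ \bar\chi_n(t,u)<1/j\}.$$

By Lemma 3 and the remark after it, $G_j$ contains the graph of a continuous map $v_j$. Using the sum metric on $T\times V$, let $\rho_j(t)$ be the smaller of $2^{-j}$ and half the distance from $(t,v_j(t))$ to the complement of $G_j$.

The closed balls $v_j(t)+\rho_j(t)B$ lie in $G_j(t)$ and are nested. Hence $v_j$ converges uniformly to a continuous map $v$ whose graph lies in every $G_j$. This gives the distance estimate and $\bar\chi_n(t,v(t))=0$.

Suppose now that (1.5) holds. By (4.1) and (4.2), for each $\varepsilon>0$ the points $x_\alpha$ eventually lie in $\bar\Omega_t(v(t),\varepsilon)$. Since $\bar\chi_\infty\le\bar\chi_n$, the sequence is totally bounded. For any cluster point $x$, lower semicontinuity yields

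$$f_t(x)-\langle x,v(t)\rangle\le\lim_\alpha\,(\omega_{t_\alpha}(v_\alpha)+\varepsilon_\alpha)=\omega_t(v(t)).$$

So $v$ is stabilizing. ∎

*Proof of Theorem 2.* That (a) implies (b) follows from Lemma 4 with $n=\infty$ and from Theorem 1 applied to each $\bar f_t$. Clearly (b) implies (c).

Assume (c), and let a sequence of open covers of $T$ be given. Relabel it as $\mathcal U_{j,l}$, where $j\ge0$ and $1\le l\le4^{j+1}$.

For each $j$ there is a continuous pseudometric $d_j\le1$ whose open unit balls refine all the covers $\mathcal U_{j,l}$. For example, take a locally finite partition of unity $(\lambda_i)$ subordinate to a common star refinement, and put $d_j(s,t)=\frac12\sum_i|\lambda_i(s)-\lambda_i(t)|$. Let $d=\sum_j2^{-j}d_j$. Then

$$\text{each open $d$-ball of radius } 2^{-j}\text{ lies in a member of each }\mathcal U_{j,l}.\tag{4.3}$$

Let $T_0$ be dense in $T$, and countable if $T$ is separable. Let $X=\ell^2(T_0\times\{1,2,\dots\})$, with basis $(e_{s,m})$, and define

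$$f_t(e_{s,m})=d(t,s)+1/m,\qquad f_t=+\infty\ \text{ elsewhere}.\tag{4.4}$$

The common domain is closed, discrete and bounded, and $|\omega_t-\omega_{t'}|\le d(t,t')$. So this is a continuous family. Moreover $\omega_t\le0$ on $V$, as one sees by letting $m\to\infty$ and then $s\to t$.

Take $v$ as in (c). For every $t$, a solution $e_{s,m}$ of $P_t(v(t))$ must satisfy

$$1>v_{s,m}(t)>d(t,s).\tag{4.5}$$

For $j\ge0$ put

$$u^j_{s,m}(t)=\max\bigl\{0,\ \min\{v_{s,m}(t)-2^{-j-1},\ 2^{-j}-d(t,s)\}\bigr\}.$$

By (4.5), at every $t$ one of these functions is positive: choose $j$ with $2^{-j-1}<v_{s,m}(t)\le2^{-j}$.

For fixed $j$ the functions $u^j_{s,m}$ are equicontinuous. Since $\|v(t)\|<1$, at most $4^{j+1}$ of them are positive at any point. Lemma 2 gives disjoint open families $\mathcal V_{j,l}$, $1\le l\le4^{j+1}$, which cover the set where some $u^j_{s,m}$ is positive. Each member of $\mathcal V_{j,l}$ lies in an open $d$-ball of radius $2^{-j}$, so $\mathcal V_{j,l}$ refines $\mathcal U_{j,l}$ by (4.3). Together these families cover $T$, which proves (a). ∎

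**COROLLARY.** *Assume that $T$ is a compact metrizable C-space and that $X$ has the RNP. Then, for every continuous family over $T$, the stabilizing maps contain a dense $G_\delta$ subset of $C(T,U)$.*

*Proof.* For each $j$, the maps whose graphs lie in $\{\bar\chi_\infty<1/j\}$ form an open set. By Theorem 1 and the proof of Lemma 4, the intersection of these sets is dense and consists of stabilizing maps. ∎

## 5. SHARPNESS OF THE REMAINING HYPOTHESES

The RNP cannot be omitted from Theorem 2(b), even when $T$ is a point. Let $f$ be the indicator function of a nonempty closed bounded convex set, and suppose that $\chi_\infty(v)=0$ for some $v$. The slices determined by $v$ then shrink to a compact convex face. Adding to $v$ a small multiple of a functional which cuts a small slice from that face produces a small slice of the whole set.

The perturbation must also be allowed to depend on $t$. Use (4.4) with $T=[0,2]^3$ and the Euclidean metric. If a constant $v$ with $\|v\|<1$ made all the problems solvable, then by (4.5) the cube would be covered by balls of total volume at most $\frac{4\pi}{3}\sum|v_{s,m}|^3<8$.

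Finally, (1.4) cannot be replaced by continuity in the sense of Mosco.

**PROPOSITION 3.** *Let $X=\ell^2$.*

(a) *There is a Mosco convergent sequence of indicator functions of compact convex subsets of $B$ such that, for every choice of $v_\alpha\in V$, some sequence of exact solutions of $P_\alpha(v_\alpha)$ has no norm cluster point.*

(b) *There is a Mosco continuous family over the Cantor set, with domains in $B$, such that for every continuous $v:T\to V$ some problem $P_t(v(t))$ has a minimizing sequence with no norm cluster point.*

*Proof.* (a) The segments $[-e_\alpha,e_\alpha]$ converge to $\{0\}$ in the sense of Mosco, and one of $\pm e_\alpha$ always solves $P_\alpha(v_\alpha)$.

(b) Let $T$ be the space of sets of positive integers, with the product topology. Let $(r_m)$ be a positive sequence taking each value $1/k$ infinitely often. Put $f_t(0)=0$, $f_t(e_m)=r_m$ for $m\in t$, and $f_t=+\infty$ elsewhere. A weakly convergent sequence in $\{0,e_1,e_2,\dots\}$ is eventually constant or has limit zero, and Mosco continuity follows.

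If $v$ is continuous, its range is compact, so $\sup_t|v_m(t)|\to0$. Choose $m_k$ with $r_{m_k}=1/k>\sup_t|v_{m_k}(t)|$, and let $t=\{m_1,m_2,\dots\}$. Then $\omega_t(v(t))=0$, and $(e_{m_k})$ is a minimizing sequence. ∎

In example (a), the strong convergence asserted in [12, Theorem 10] fails for every limiting perturbation. Property $\pi$ therefore holds for none.

## 6. THE CASE OF A FINITE-DIMENSIONAL PARAMETER SPACE

When $T$ has finite dimension, that dimension controls the size of the solution sets.

**THEOREM 3.** *Let $T$ be metrizable, let $n\ge0$ be an integer, and assume that $X$ has the RNP and $\dim X>n$. The following are equivalent.*

(a) $\dim T\le n$.

(b) *For every continuous family over $T$ on $X$, and all continuous $v_0:T\to U$ and $\rho:T\to(0,\infty)$, there is a stabilizing map $v$ with $\|v(t)-v_0(t)\|\le\rho(t)$ such that each set $\Omega_t(v(t),0)$ lies in an affine subspace of dimension at most $n$.*

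For $n=0$ the solutions are unique, and the whole sequence $(x_\alpha)$ in (1.5) converges strongly. This includes $T=\{1,2,\dots,\infty\}$, the index set of [12]. For a curve of problems, each solution set can be confined to a segment.

The proof uses the following complement to Theorem 1. The Lipschitz graphs appearing in it go back to Zajíček [21].

**PROPOSITION 4.** *Under the hypotheses of Theorem 1, $N_{n,\theta}$ is a $Z_n$-set for every finite $n$ and every $\theta>0$.*

*Proof.* We again use Lemma 1. Let $F\subset N_{n,\theta}$ be nonempty and relatively closed. Choose an open ball $O\subset U$ meeting $F$, and a number $R$ such that $\Omega(v,1)\subset RB$ for $v\in O$.

Call a tuple $(c_0,\dots,c_{n+1})$ in $(R+1)B$ *thick* if each $c_i$, $i\ge1$, is at distance at least $\theta/2$ from the affine hull of its predecessors. Estimating the coefficients successively, from the last to the first, gives $\mu=\mu(n,R,\theta)>0$ such that every thick tuple satisfies

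$$\Bigl\|\sum_{i=1}^{n+1}b_i(c_i-c_0)\Bigr\|\ge\mu\max_i|b_i|.\tag{6.1}$$

Fix $0<\eta<\min\{1,\theta/2,\mu/(4(n+1))\}$. If $F\cap O\subset N_{\infty,\eta}$, Theorem 1 supplies the required ball. Otherwise choose $a\in F\cap O$ with $\chi_\infty(a)<\eta$. By (2.2), there are a finite set $Y\subset(R+1)B$, a number $\varepsilon_0>0$, and a closed ball $Q\subset O$ centered at $a$ such that

$$\Omega(v,\varepsilon_0)\subset Y+\eta B,\qquad\forall v\in Q.$$

Let $Y(v)$ consist of those $c\in Y$ for which $c+\eta B$ meets $\Omega(v,\varepsilon)$ for every $\varepsilon>0$. For $v\in Q$ and small $\varepsilon$, we have $\Omega(v,\varepsilon)\subset Y(v)+\eta B$. So if $v\in F\cap Q$, then $\kappa_n(Y(v))>\theta/2$, and $Y(v)$ contains a thick tuple. It remains to show that, for each of the finitely many thick tuples in $Y$, the set $A$ of those $v\in Q$ for which $Y(v)$ contains it lies in a $Z_n$-set.

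Let $v,v'\in A$ and $w=v'-v$. Applying (2.1) at both points gives

$$|g(v')-g(v)-\langle c_i,w\rangle|\le\eta\|w\|,\qquad 0\le i\le n+1.$$

Hence $|\langle c_i-c_0,w\rangle|\le2\eta\|w\|$. By (6.1), there are $y_1,\dots,y_{n+1}\in V$ of norm at most $1/\mu$ which are biorthogonal to the vectors $c_i-c_0$. The formula $\Pi w=\sum_i\langle c_i-c_0,w\rangle y_i$ defines a projection of $V$ onto a space $E$ of dimension $n+1$. For the differences $w$ above, $\|\Pi w\|\le\frac12\|w\|$, and so $\|\Pi w\|\le\|w-\Pi w\|$.

Extending coordinatewise, we obtain a Lipschitz map $\Lambda:\ker\Pi\to E$ such that

$$A\subset\{v\in U\mid\Pi v=\Lambda(v-\Pi v)\}.$$

The right side is a $Z_n$-set. Indeed, given $\varphi\in C(I^n,U)$, since $\dim E>n$ there is an arbitrarily small continuous $e:I^n\to E$ such that $\Pi\varphi-\Lambda(\varphi-\Pi\varphi)+e$ never vanishes. Then $\varphi+e$ misses this set. ∎

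*Proof of Theorem 3.* Assume (a). Proposition 4, applied to each $\bar f_t$, and Lemma 4 give a stabilizing map $v$ within $\rho$ of $v_0$ with $\bar\chi_n(t,v(t))=0$. Thus $\kappa_n(\Omega_t(v(t),0))=0$. Since affine independence persists under small perturbations, the solution set cannot contain $n+2$ affinely independent points. This proves (b).

Suppose instead that $\dim T>n$. By Alexandroff's theorem on essential maps [7], there are a bounded continuous $\varphi:T\to\mathbb R^{n+1}$ and $\delta>0$ such that every continuous map uniformly within $\delta$ of $\varphi$ takes the value zero. Choose a subspace $L\subset X$ of dimension $n+1$, identify $L^*$ with $\mathbb R^{n+1}$, and put

$$f_t(x)=\langle x,\varphi(t)\rangle\quad\text{for }x\in L\cap B,\qquad f_t=+\infty\ \text{ elsewhere}.$$

This is a continuous family, with $U$ the open unit ball. For every sufficiently small continuous $v:T\to U$, there is $t$ such that $v(t)|_L=\varphi(t)$. For that parameter $\Omega_t(v(t),0)=L\cap B$, which has dimension $n+1$. Hence (b) fails. ∎
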